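# How Far Apart Can Two Decompositions of a Tensor Be?

Claude

*Autonomous unpublished manuscript*

### The sharp rate for sums-of-squares weights on true and fake moments

**Abstract.** A measure with $m$ atoms on the unit sphere is in general not determined by its moments up to degree $d$. We find the size of this ambiguity, with no assumption on the dimension, the weights or the separation of the atoms. It is zero for $m\le d$. For all $m>d$, its worst-case size in Wasserstein distance is of order
$$\min\Big\{1,\ \frac{\log(2+m/d)}{d}\Big\}.$$
A family of sums-of-squares weights, computable in time polynomial in the size of the input, recovers all decompositions simultaneously to this accuracy.

The same weights work for fake moments, which need not come from any measure. Every pseudo-expectation of degree $d$ and rank $m$ splits into pieces that are concentrated at the above scale, and this scale is again optimal. The main tools are a Johnson–Lindenstrauss lemma for pseudo-expectations and a bound on the ranks that remain after the exactly recoverable components have been removed.

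## 1 Introduction

**What does a tensor say about its components?** Let $\mu=\sum_{i=1}^m\lambda_i\delta_{a_i}$ be a probability measure on $\mathbb S^{n-1}$. Knowing its moment tensors $\sum_i\lambda_i\langle a_i,X\rangle^j$ for $j\le d$ amounts to knowing $L[f]=\int f\,d\mu$ for all polynomials of degree at most $d$.

The $v$-algorithm of Taveira Blomenhofer [TB18] searches for a sum of squares (SOS) $W$ that concentrates on one $a_i$, and reads this component off the matrix $L[W XX^T]$. It is shown there to be exact for $d\ge 2m$. For smaller $d$, the guarantees depend on the smallest weight and on the separation of the components.

Without such assumptions the decomposition need not be unique. All rotations of a regular $(d+1)$-gon in its plane have the same moments up to degree $d$. These rotations are, however, within $O(1/d)$ of each other. This suggests a question: *how far apart can two decompositions be, and can one family of weights approximate all of them?*

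Since atoms of tiny weight cannot in general be located, we measure the forward error by the Wasserstein distance
$$\operatorname{dist}(\mu,\nu)=\min_\pi\Big(\int|x-x'|^2\,d\pi\Big)^{1/2},$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$.

**Fake moments.** A *pseudo-expectation* of degree $d=2k\ge2$ is a linear functional $L$ on $\mathbb R[X]_{\le d}$ such that
$$L[1]=1,\qquad L[f^2]\ge0,\qquad L[(|X|^2-1)g]=0$$
whenever the degrees permit. Its *rank* is the rank of the form $(f,g)\mapsto L[fg]$ on $\mathbb R[X]_{\le k}$. A measure with $m$ atoms gives a pseudo-expectation of rank at most $m$, but a pseudo-expectation need not have a representing measure.

It is doubted in [TB18] whether the analysis given there applies to such fake moments. That analysis compares the optimal weight with a *testimony*, an explicit weight centred at a component. For fake moments there is no component to centre it at. We use the following substitute for a decomposition.

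**Definition 1.1.** A *splitting* of $L$ is a finite family of weights $\lambda_j>0$ and pseudo-expectations $L_j$ of degree at least $d/2$, such that $L=\sum_j\lambda_jL_j$ on $\mathbb R[X]_{\le d/2}$. The *centre* $b_j$ of $L_j$ is the unit vector in the direction of $L_j[X]$, chosen arbitrarily if $L_j[X]=0$. The *error* of the splitting is
$$\Delta=\Big(\sum_j\lambda_jL_j\big[|X-b_j|^2\big]\Big)^{1/2}.$$

## 2 Overview

### 2.1 Outline

Section 3 fixes notation. Section 4 extracts components exactly and bounds the ranks of what is left. Section 5 splits this remainder by projecting it to a space of low dimension. Section 6 proves the lower bounds.

### 2.2 Results and Related Work

Throughout, $c$ and $C$ denote positive absolute constants, and
$$\varepsilon(r,d):=\min\Big\{1,\frac{\log(2+r/d)}{d}\Big\}.$$
Running times refer to exact real arithmetic, with Gaussian sampling and symmetric eigendecomposition as primitives.

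**Theorem 2.1.** Let $L$ be a pseudo-expectation of degree $d$ and rank at most $r$. In time polynomial in the input size $\binom{n+d}{d}$, and with probability at least $0.99$, Algorithm 1 computes a splitting with the following properties.

1. $\Delta\le C\,\varepsilon(r,d)$.
2. $\Delta\le Cp/d$ for every integer $1\le p\le d/4$ such that the form $L[fg]$ has rank at most $4^p$ on $\mathbb R[X]_{\le2p}$.
3. The measure $\hat\mu=\sum_j\lambda_j\delta_{b_j}$ satisfies $\operatorname{dist}(\mu,\hat\mu)\le\Delta$ for **every** measure $\mu$ representing $L$.

**Theorem 2.2.**

1. For all $m>d\ge1$ there are two probability measures on a sphere, each with at most $m$ atoms, that have the same moments up to degree $d$ and distance at least $c\,\varepsilon(m,d)$.
2. For all even $d\ge C$ and all $r\ge Cd$ there is a pseudo-expectation of degree $d$ and rank at most $r$ all of whose splittings have error at least $c\,\varepsilon(r,d)$.

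Together these answer the question.

**Corollary 2.3.** Consider pairs of probability measures on a sphere of any dimension, with at most $m$ atoms each and equal moments up to degree $d$. The supremum of their distances is $0$ if $m\le d$, and lies between $c\,\varepsilon(m,d)$ and $C\,\varepsilon(m,d)$ if $m>d$.

**Earlier work on true moments.** The rate $1/d$ on the line is a form of Jackson's theorem, see [KV17]. In dimension $n$, the kernels of Newman and Shapiro [NS64] give $O(n/d)$. The separation-free recovery results of [WY20, FL23] use moments up to degree $2m-1$.

Applying [NS64] after a Johnson–Lindenstrauss projection [JL84] of the atoms gives $O(\log m/d)$ for the 1-Wasserstein distance. This argument misses the correct order when $m=d^{1+o(1)}$, and it does not apply to fake moments. Random projections of real varieties are studied in [ZK23].

**Earlier work on fake moments.** Rounding by SOS weights is developed in [BKS15, BKS17]. Rank conditions that force an exact representation include flatness [CF96] and, for positive semidefinite catalecticants of forms of degree $2k\ge6$, rank at most $3k-3$ [Ble15]. Theorem 2.1 gives an approximate representation for every rank $e^{o(d)}$. By part 2, a rank condition at one low order already gives the rate $1/d$ at all higher orders.

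For moments of fixed order we obtain the error $O(\varepsilon(r,d)^2)$ in trace norm (Corollary 5.5). Known bounds include $O(n^2/d^2)$ in a stronger norm [FF21], $O(\sqrt n/d)$ for bosonic states [JWX26], and $O(d^{-4})$ with constants depending on the dimension or the objective [B+26, ZB26]. Our corollary is incomparable with these, since it does not involve $n$. We claim sharpness for the error of splittings, not for this corollary.

**Borrowed ideas.** The kernel in Lemma 5.1 is that of [NS64], which also underlies [FF21]. Bounding a supremum through a power and a dimension count follows Barvinok [Bar02]. Lemma 4.2 was suggested by Kneser's theorem for products of codes [MZ15]. The lower bounds use polynomial growth estimates at a small scale, as in [Ste96, ZB26], and the pseudo-expectations of [Gri01, Sch08].

## 3 Preliminaries

**Notation 3.1.** Write $\mathcal P_j=\mathbb R[X]_{\le j}$. For $L$ of degree $d=2k$ and $j\le k$, put
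$$K_j=\{f\in\mathcal P_j: L[f^2]=0\},\qquad H_j=\mathcal P_j/K_j,\qquad h(j)=\dim H_j .$$
The spaces $H_0\subseteq\dots\subseteq H_k$ carry the inner product $\langle f,g\rangle=L[fg]$. For a vector $Y$ of linear forms let
$$\operatorname{Var}_L(Y)=L[|Y|^2]-|L[Y]|^2=\min_yL[|Y-y|^2].$$

**Lemma 3.2.** If $f\in K_j$, then $L[fg]=0$ for all $g\in\mathcal P_{2k-j}$. This does not require $L[1]=1$.

*Proof.* If $j<k$, then $\sum_iL[(X_if)^2]=L[f^2]=0$, so $X_if\in K_{j+1}$. Hence $f\,\mathcal P_{k-j}\subseteq K_k$. Now apply Cauchy–Schwarz. ∎

In particular, multiplication $H_i\times H_j\to H_{i+j}$ is well defined for $i+j\le k$.

Nonnegative univariate polynomials are sums of squares. Applying this to $t^{2p}$ minus a tangent line gives Jensen's inequality $L[f]^{2p}\le L[f^{2p}]$.

Finally, if $b$ is the centre of $L$, then $|L[X]|\le 1$ gives
$$L[|X-b|^2]=2-2|L[X]|\le\min\{2,\ 2\operatorname{Var}_L(X)\}.\tag{1}$$

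## 4 Exact Recovery of Components

Call a subspace $E\subseteq H_{k-1}$ *invariant* if $X_lE\subseteq E$ for all $l$. Let $F$ be the largest invariant subspace. It is computed by starting from $E=H_{k-1}$ and repeatedly replacing $E$ by $\{f\in E: X_lf\in E\text{ for all }l\}$.

For $f,g\in F$ we have $\langle X_l(X_{l'}f),g\rangle=L[X_lX_{l'}fg]$. So the $X_l$ act on $F$ as commuting symmetric operators whose squares sum to the identity. Let $(f_i)$ be an orthonormal basis of joint eigenvectors, with joint eigenvalues $a_i\in\mathbb S^{n-1}$. Each $f_i^2$ is a perfect weight in the sense of [TB18], because $L[f_i^2XX^T]=a_ia_i^T$.

**Proposition 4.1.** Put $\lambda_i=L[f_i]^2$. Then
$$L=\sum_i\lambda_i\delta_{a_i}+\lambda^\circ L^\circ,$$
where either the last term vanishes, or $\lambda^\circ>0$ and $L^\circ$ is a pseudo-expectation of degree $d$ with ranks $h^\circ(j)=\dim H_j/(H_j\cap F)$. Every measure representing $L$ dominates $\sum_i\lambda_i\delta_{a_i}$.

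*Proof.* Moving one variable at a time across the inner product gives $\langle g,f_i\rangle=g(a_i)L[f_i]$ for $g\in\mathcal P_k$. Taking $g=f_i$ shows that $\lambda_i>0$. It also follows that
$$L[gg']-\sum_i\lambda_ig(a_i)g'(a_i)$$
is the inner product of the projections of $g$ and $g'$ onto $F^\perp$. This form is positive semidefinite and has the stated ranks. If it vanishes at $g=g'=1$, it is zero by Lemma 3.2.

If $\mu$ represents $L$, then $H_k$ embeds isometrically in $L^2(\mu)$. There $(X-a_i)f_i=0$, so $f_i$ is a normalised indicator function of $a_i$. Thus the $a_i$ are distinct and $\lambda_i=\mu(\{a_i\})$. ∎

The next lemma is the reason why the answer involves $r/d$ rather than $r$.

**Lemma 4.2.** If $h(k)\le r$, then $h^\circ(j)\le(12jr/d)^2$ for $1\le j\le k$.

*Proof.* If $2j+1>k$, this follows from $h^\circ(j)\le r$. Otherwise $[0,k]$ contains at least $k/(2(2j+1))$ consecutive intervals of length $2j+1$. Hence there is an integer $T$ with $j+1\le T\le k-j$ and
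$$h(T+j)-h(T-j-1)\le 2(2j+1)r/k\le12jr/d .$$
Multiplication defines a linear map
$$H_j\longrightarrow\operatorname{Hom}\big(H_T/H_{T-j-1},\ H_{T+j}/H_{T-1}\big),$$
whose target has dimension at most $(12jr/d)^2$. It suffices to show that its kernel lies in $F$.

Let $f$ be in the kernel, so that $fH_T\subseteq H_{T-1}$. Multiplication by $f$ is then a symmetric operator on $H_T$. Its image $E\subseteq H_{T-1}$ therefore satisfies $E=fE$. For $g\in E$ we have
$$X_l(fg)=f\,(X_lg)\in fH_T=E,$$
where all degrees are at most $T+j\le k$. So $E$ is invariant, and $f=f\cdot1\in E\subseteq F$. ∎

## 5 Approximate Decomposition via SOS

### 5.1 Finding the Testimonies

In low dimension we can place a testimony at every point. We take the optimal weight of the $v$-algorithm for the uniform measure and let $v$ range over a quadrature formula.

**Lemma 5.1.** Let $N\ge5$ and $s\ge1$. There are finitely many points $y_j\in\mathbb R^N$ and polynomials
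$$w_j(y)=A_j(y)^2+(1-|y|^2)B_j(y)^2,\qquad \deg A_j\le s,\quad\deg B_j\le s-1,$$
with the following properties:

- $\sum_jw_j=1$ identically.
- $\sum_jw_j(y)|y-y_j|^2$ is an affine function of $|y|^2$, and is at most $4N^2/s^2$ for $|y|\le1$.

They can be computed in time polynomial in $\binom{N+2s+3}{N+1}$.

*Proof.* Let $\sigma$ be the uniform probability measure on $\mathbb S^N$ and let $\bar y\in\mathbb S^N$. Among univariate $q$ of degree at most $s$ with $\int q(\langle v,\bar y\rangle)^2d\sigma(v)=1$, maximise
$$\theta=\int q(\langle v,\bar y\rangle)^2\langle v,\bar y\rangle\,d\sigma(v).$$
The maximum is the top eigenvalue of the Gegenbauer Jacobi matrix indexed by $0,\dots,s$. Its diagonal is zero. With $\eta=(N-1)/2$, its off-diagonal entries $\alpha_i>0$ satisfy
$$4\alpha_i^2=1-\frac{\eta(\eta-1)}{(i+\eta)(i+\eta-1)}.$$
If $N\le s$, then $2\alpha_i\ge1-N^2/s^2$ for $i>s/2$. Comparing the block with indices at least $\lfloor s/2\rfloor$ to the adjacency matrix of a path gives
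$$\theta\ge(1-N^2/s^2)\cos(2\pi/s)\ge1-2N^2/s^2 .$$
For $N>s$ the last bound is trivial, since $\theta\ge0$.

Take a positive quadrature formula $(\omega_j,v_j)$ for $\sigma$ of degree $2s+2$. It can be computed in the stated time by adding one coordinate at a time with a Gauss rule, and pruning by Carathéodory's theorem after each step.

Write $\bar y=(y,z)$ and let $y_j$ consist of the first $N$ coordinates of $v_j$. Using $z^2=1-|y|^2$, write
$$\sqrt{\omega_j}\,q(\langle v_j,\bar y\rangle)=A_j(y)+zB_j(y).$$
Then $w_j(y)$ is the average of $\omega_jq(\langle v_j,\bar y\rangle)^2$ over the two signs of $z$. So $\sum_jw_j=1$ on the ball, and hence identically.

By rotation invariance, $\int q^2v\,d\sigma=\theta\bar y$, and $\int q^2vv^Td\sigma$ is a fixed linear combination of $\bar y\bar y^T$ and the identity. Hence $\sum_j\omega_jq(\langle v_j,\bar y\rangle)^2|y-y_j|^2$ is affine in $|y|^2$. It is at most $\int q^2|\bar y-v|^2d\sigma=2(1-\theta)$. ∎

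### 5.2 Choice of the Projection

We need a random map that works for infinitely many pseudo-expectations at once. The following observation replaces the union bound.

**Lemma 5.2.** Let $f$ be a square-integrable random vector in a finite-dimensional space, and let $V_0$ be a subspace of codimension at most $R$. With probability at least $0.995$, every positive semidefinite quadratic form $\mathcal Q$ vanishing on $V_0$ satisfies
$$\mathcal Q(f)\le200R\ \mathbb E[\mathcal Q(f)].$$

*Proof.* Pass to the quotient by $V_0$ and put $\Sigma=\mathbb E[ff^T]$. Almost surely $f$ lies in the range of $\Sigma$, and then $\mathcal Q(f)\le\operatorname{tr}(\mathcal Q\Sigma)\cdot f^T\Sigma^+f$. The first factor is $\mathbb E[\mathcal Q(f)]$. The second does not depend on $\mathcal Q$ and has mean $\operatorname{rank}\Sigma\le R$. Apply Markov's inequality. ∎

Fix $L$ and $p\ge1$ with $h(2p)\le4^p$. Call a pseudo-expectation $L'$ of degree at least $4p$ *compatible* if $L'[f^2]=0$ for all $f\in K_{2p}$.

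**Lemma 5.3 (Johnson–Lindenstrauss for pseudo-expectations).** Let $N=10^5p$, and let $G\in\mathbb R^{N\times n}$ have independent $\mathcal N(0,1/N)$ entries. With probability at least $0.99$, every compatible $L'$ satisfies:

(a) $L'[|GX|^2]\le3/2$.

(b) If $M\ge2$ is an integer and $L'$ has degree at least $2pM+2$, then
$$\operatorname{Var}_{L'}(X)\le2\operatorname{Var}_{L'}(GX)+4/M^2 .$$

*Proof.* Let $Q(u)=|Gu|^2-|u|^2$. By rotation invariance we have the polynomial identity
$$\mathbb E_G[Q(u)^{2p}]=\beta|u|^{4p},\qquad\beta=\mathbb E[(\chi_N^2/N-1)^{2p}].$$
For $|\vartheta|\le1/4$ we have $\mathbb E\,e^{\vartheta(\chi_N^2-N)}\le e^{2N\vartheta^2}$. Combine this with $t^{2p}\le(2p/(e\vartheta))^{2p}(e^{\vartheta t}+e^{-\vartheta t})$ at $\vartheta=\sqrt{p/(2N)}$. This gives $\beta\le2(3p/N)^p$, so
$$200\cdot16^p\beta\le4^{-p}.\tag{2}$$

(a) Apply Lemma 5.2 to $Q(X)^p\in\mathcal P_{2p}$, with $V_0=K_{2p}$ and the forms $f\mapsto L'[f^2]$. By Jensen's inequality and (2),
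$$L'[Q(X)]^{2p}\le L'[Q(X)^{2p}]\le4^{-p}.$$
Hence $|L'[Q(X)]|\le1/2$.

(b) Let $X'$ be a second vector of variables. Put $\Lambda=L'\otimes L'$, $u=X-X'$ and $\tau=\langle X,X'\rangle$. The functional $\Lambda$ is nonnegative on squares of polynomials of degree at most $pM+1$ in each of $X$ and $X'$, because its moment matrix is a Kronecker product. Under $\Lambda$ we may substitute
$$|u|^2=2-2\tau,\qquad1-\tau^2=\sum_{i<l}(X_iX'_l-X_lX'_i)^2 .$$
By the Markov–Lukács theorem, a polynomial of degree at most $2a$ in $\tau$ that is nonnegative on $[-1,1]$ thus becomes a sum of squares of degree at most $2a$ in each group of variables.

We would like to divide by $|u|^2$, and we do so approximately. Define the Fejér polynomial $\Phi$ of degree $M-1$ by
$$\Phi(\cos\phi)=\Big(\frac{\sin(M\phi/2)}{M\sin(\phi/2)}\Big)^2 .$$
On $[-1,1]$ it satisfies $0\le\Phi\le1$ and $(2-2\tau)\Phi\le4/M^2$. Since $\Phi(1)=1$, the quotient $\Psi=(1-\Phi)/(2-2\tau)$ is a polynomial of degree $M-2$.

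Put $V=\Lambda[|u|^2]=2\operatorname{Var}_{L'}(X)$. We may assume $V>0$. On $\mathcal P_{2p}\otimes\mathcal P_{2p}$ consider the positive semidefinite form
$$\mathcal Q(f)=V^{-1}\Lambda\big[|u|^2\Psi(\tau)^{2p}f^2\big].$$
By Lemma 3.2 it vanishes on $V_0=K_{2p}\otimes\mathcal P_{2p}+\mathcal P_{2p}\otimes K_{2p}$. This subspace has codimension $h(2p)^2\le16^p$ and does not depend on $L'$ or $M$. Moreover,
$$\mathbb E_G\big[\mathcal Q(Q(u)^p)\big]=\beta\,V^{-1}\Lambda\big[|u|^2(1-\Phi)^{2p}\big]\le\beta .$$
A second application of Lemma 5.2, together with (2), gives $\mathcal Q(Q(u)^p)\le4^{-p}$ for all $L'$ and $M$ at once.

Apply Jensen's inequality to the polynomial $\Psi\,Q(u)$ and the functional $V^{-1}\Lambda[|u|^2\,\cdot\,]$. This yields $|\Lambda[(1-\Phi)Q(u)]|\le V/2$. Consequently
$$\begin{aligned}V&=\Lambda[\Phi|u|^2]+\Lambda[(1-\Phi)|Gu|^2]-\Lambda[(1-\Phi)Q(u)]\\&\le4/M^2+\Lambda[|Gu|^2]+V/2 .\end{aligned}$$
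Since $\Lambda[|Gu|^2]=2\operatorname{Var}_{L'}(GX)$, this is (b). ∎

### 5.3 Recovering all Components

> **Algorithm 1.**
>
> **Input:** A pseudo-expectation $L$ of degree $d=2k$.
>
> **Output:** A splitting of $L$.
>
> 1. **Compute** the decomposition of Proposition 4.1 and **output** the pieces $\lambda_i\delta_{a_i}$. Stop if nothing remains.
> 2. **Find** the least integer $1\le p\le k/8$ with $h^\circ(2p)\le4^p$. If there is none, **output** $\lambda^\circ L^\circ$ and stop.
> 3. **Choose** $N$ and $G$ as in Lemma 5.3. If $10^5p\ge n+4$, take instead $N=n+4$ and let $G$ be the coordinate inclusion.
> 4. **Set** $Y=GX/\sqrt2$, $s=\lfloor k/4\rfloor$ and $W_j=w_j(Y)$, with $w_j$ from Lemma 5.1.
> 5. **Output** the pieces $\lambda^\circ L^\circ[W_j\,\cdot\,]$ of nonzero mass.

*Proof of Theorem 2.1.* Since $N\le n+4$ and $2s+2\le d$, every step takes polynomial time.

The atoms from step 1 contribute no error. By Proposition 4.1 they are contained in every representing measure, so they can be coupled with themselves. It remains to treat $L^\circ$.

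Suppose that step 2 finds some $p$. Assume that $G$ satisfies the conclusions of Lemma 5.3 for $L^\circ$. The coordinate inclusion does so trivially.

*The output is a splitting.* Let $g\in\mathcal P_{k-2p}$. By Lemma 3.2, the functional $L^\circ[g^2\,\cdot\,]$ on $\mathcal P_{4p}$ is zero or a positive multiple of a compatible pseudo-expectation. So Lemma 5.3(a) gives
$$L^\circ[g^2(1-|Y|^2)]\ge\tfrac14L^\circ[g^2]\ge0.\tag{3}$$
Put $k'=\lceil k/2\rceil$. Then $s+k'\le k$ and $s-1+k'\le k-2p$. By (3), $L^\circ[W_jf^2]\ge0$ for all $f\in\mathcal P_{k'}$.

Let $\rho_j=L^\circ[W_j]$. If $\rho_j=0$, the functional $L^\circ[W_j\,\cdot\,]$ vanishes on $\mathcal P_{2k'}$ by Lemma 3.2. Otherwise $L_j=\rho_j^{-1}L^\circ[W_j\,\cdot\,]$ is a pseudo-expectation of degree $2k'$, and it is compatible by the same lemma. Since $\sum_jW_j=1$, we have $L^\circ=\sum_j\rho_jL_j$.

*The error.* Let $M=\lfloor k/(4p)\rfloor$. Then $M\ge2$ and $pM+1\le k'$. By (1) and Lemma 5.3(b),
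$$\sum_j\rho_jL_j[|X-b_j|^2]\le8\sum_j\rho_j\operatorname{Var}_{L_j}(Y)+\frac8{M^2}\le8L^\circ\Big[\sum_jW_j|Y-y_j|^2\Big]+\frac8{M^2}.$$
The polynomial in the last bracket is affine in $|Y|^2$, and $0\le L^\circ[|Y|^2]\le1$. Lemma 5.1 therefore gives
$$\Delta^2\le32N^2/s^2+8/M^2\le Cp^2/d^2 .$$

We always have $\Delta\le\sqrt2$ by (1), so a bound $\Delta\le Cp/d$ is automatic when $p>k/8$. As $h^\circ\le h$, part 2 follows.

For part 1, let $p_0$ be the least positive integer with $24p_0r/d\le2^{p_0}$. Then $p_0\le C\log(2+r/d)$. If $p_0\le k/8$, Lemma 4.2 gives $h^\circ(2p_0)\le4^{p_0}$, so step 2 finds $p\le p_0$. In either case $\Delta\le\min\{\sqrt2,\ Cp_0/d\}$.

*Representing measures.* Let $\mu^\circ$ represent $L^\circ$, and let $x$ lie in its support. Every $f$ with $L^\circ[f^2]=0$ vanishes at $x$, so $\delta_x$ is compatible. By Lemma 5.3(a), $|Y(x)|\le1$, and hence $W_j(x)\ge0$.

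Thus $\sum_j(W_j\mu^\circ)\otimes\delta_{b_j}$ is a coupling of $\mu^\circ$ with $\sum_j\rho_j\delta_{b_j}$. Its cost is exactly $\sum_j\rho_jL_j[|X-b_j|^2]$. If the algorithm stops in step 2, use the single weight $W=1$. This proves part 3. ∎

**Remark 5.4 (a single weight).** The matrix reduction of [TB18] is thus possible for fake moments. Some SOS $W$ of degree at most $d-2$ makes the trace-one matrix $L[WXX^T]/L[W]$ have an eigenvalue of at least $1-4\Delta^2$.

If $F\ne0$, take $W=f_i^2$. If $F=0$ and the algorithm stops in step 2, take $W=1$. Otherwise choose $j$ with $L_j[|X-b_j|^2]\le\Delta^2$, and take $W=A_j(Y)^2+B_j(Y)^2$. Then $L[W]\ge\rho_j$, while (3) gives $L[W|X-b_j|^2]\le4\rho_j\Delta^2$. Conclude with the identity $1-t^2=(2-2t)-(1-t)^2$ at $t=\langle b_j,X\rangle$.

### 5.4 Fake Moments and Tensor Decomposition

A splitting with small error shows that the fake moments are close to true ones.

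**Corollary 5.5.** Let $\ell\le d/4$ and $f=\langle X^{\otimes\ell},AX^{\otimes\ell}\rangle$, where $A$ is symmetric with spectral norm at most $1$. Then
$$\Big|L[f]-\int f\,d\hat\mu\Big|\le2\ell^2\Delta^2\le C\ell^2\varepsilon(r,d)^2 .$$

*Proof.* Consider one piece $L_j$ with centre $b$. Put $u=X-b$ and $\delta=L_j[|u|^2]$. By (1), $|L_j[u]|=\delta/2$. Telescoping gives
$$\xi:=X^{\otimes\ell}-b^{\otimes\ell}=\sum_{i=1}^\ell b^{\otimes(i-1)}\otimes u\otimes X^{\otimes(\ell-i)},$$
so $L_j[|\xi|^2]\le\ell^2\delta$.

Telescoping once more writes $\xi$ as $\ell$ terms with one factor $u$ and all other factors $b$, plus $\binom\ell2$ terms with two factors $u$. By Cauchy–Schwarz, each of the latter has $L_j$-mean of norm at most $\delta$. So $|L_j[\xi]|\le\ell^2\delta/2$.

Now use $f-f(b)=2\langle Ab^{\otimes\ell},\xi\rangle+\langle\xi,A\xi\rangle$ and average over $j$. ∎

**Remark 5.6 (a single tensor).** Suppose we are given only $T=\sum_{i=1}^m\langle a_i,X\rangle^d$, with $d$ even. To a decomposition of $T$ associate the probability measure proportional to
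$$\sum_i|a_i|^d\big(\delta_{a_i/|a_i|}+\delta_{-a_i/|a_i|}\big).$$
Its odd moments vanish. Its even moments are the norm-scaled moments of [TB18], obtained from $T$ by taking traces. They depend only on $T$ and have rank at most $2m$. Algorithm 1 therefore returns one measure within $C\varepsilon(m,d)$ of the measures of all decompositions of $T$, of any length.

## 6 Optimality

Both constructions start from an example that deceives polynomials of degree $t$. We shrink it to size about $t/d$ around a pole, and repair the higher moments with a small mass on the great circles through the pole. The repair multiplies the number of atoms, or the rank, by only $O(d)$.

**Lemma 6.1.** If a real trigonometric polynomial $g$ of degree at most $D$ vanishes to order at least $t$ at $0$, then $|g(\alpha)|\le(eD\alpha/t)^t\|g\|_\infty$ for $\alpha>0$.

*Proof.* Combine Taylor's formula, Bernstein's inequality $\|g^{(t)}\|_\infty\le D^t\|g\|_\infty$, and $t!\ge(t/e)^t$. ∎

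### 6.1 True Moments

*Proof of Theorem 2.2(1).* For $d<m<16d$, take a regular $(d+1)$-gon and its rotation by $\pi/(2d+2)$. Their distance is at least $1/(d+1)$.

For $m\ge16d$, put $t=\min\{d,\lfloor\log_4(m/(4d))\rfloor\}\ge1$. By Carathéodory's theorem, the uniform measure on $\mathbb S^t$ has a positive quadrature formula $\nu_+$ of degree $t-1$ with at most $\binom{2t}{t-1}\le4^t$ nodes.

A cap of angular radius $\vartheta\le1$ in $\mathbb S^t$ has measure at most $\vartheta^t/\pi$, because $\sin(\vartheta a)\le\vartheta\sin(\pi a/2)$ for $0\le a\le1$. Take a union bound over at most $16^t$ pairs of nodes. Some rotation $\nu_-$ of $\nu_+$ then has all its nodes at angle at least $1/16$ from all nodes of $\nu_+$, hence at distance at least $1/17$.

Put $x(\phi,y)=(\cos\phi,\ y\sin\phi)\in\mathbb S^{t+1}$ and $\alpha=t/(9d)$. Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $d$ vanishing to order at least $t$ at $0$. Lemma 6.1 gives $|g(\alpha)|\le\|g\|_\infty/3$ on $\mathcal T$, and $\dim\mathcal T\le2d$. By the Hahn–Banach and Carathéodory theorems, there is a signed measure $\rho=\rho_+-\rho_-$ on the circle, with at most $2d+1$ atoms and total variation at most $1/3$, such that
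$$g(\alpha)=\int g\,d\rho\qquad\text{for all }g\in\mathcal T .$$

Let $\mu_\pm$ be the normalised image under $x$ of
$$\delta_\alpha\otimes\nu_\pm+\rho_-\otimes\nu_\pm+\rho_+\otimes\nu_\mp .$$
Each has at most $(2d+2)4^t\le m$ atoms.

For $f\in\mathcal P_d$, the function $g(\phi)=\int f(x(\phi,y))\,d(\nu_+-\nu_-)(y)$ is divisible by $\sin^t\phi$, so it lies in $\mathcal T$. The integral $\int f\,d(\mu_+-\mu_-)$ is a multiple of $g(\alpha)-\int g\,d\rho=0$. So the moments agree.

The first summand carries at least $3/4$ of the mass of each measure. Every coupling therefore moves mass at least $1/2$ by a distance of at least $\sin(\alpha)/17$. Hence $\operatorname{dist}(\mu_+,\mu_-)\ge ct/d\ge c'\varepsilon(m,d)$. ∎

These examples remain equally far apart, up to a constant, after symmetrising under $x\mapsto-x$. So the bound in Remark 5.6 is also sharp for $m>d$.

*Proof of Corollary 2.3.* Let $m\le d$, and let $a_i$ be the atoms of the first measure. The polynomial $\prod_i(1-\langle a_i,X\rangle)$ is nonnegative on the sphere and vanishes only at the $a_i$. So the second measure is supported on these points. Omitting one factor at a time determines the weights.

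For $m>d$, the lower bound is Theorem 2.2(1). The upper bound follows from Theorem 2.1 and the triangle inequality. For odd $d\ge3$ we apply it in degree $d-1$, and $d=1$ is trivial. ∎

### 6.2 Fake Moments

We use the following form of the theorem of Grigoriev and Schoenebeck. Write $y^S=\prod_{i\in S}y_i$.

**Theorem 6.2 ([Gri01, Sch08]).** There are constants $0<c_0\le1$ and $B$ such that the following holds for all large $n$. There is a system of at least $n$ equations $y_iy_jy_l=\beta_{ijl}\in\{\pm1\}$ in $y\in\{\pm1\}^n$ such that:

- every variable occurs in at most $B$ equations;
- every assignment violates at least a third of the equations;
- some linear functional $\nu$ on functions on the cube satisfies $\nu[1]=1$, $|\nu[y^S]|\le1$ for all $S$, $\nu[g^2]\ge0$ for $\deg g\le c_0n$, and $\nu[y_iy_jy_l]=\beta_{ijl}$ for every equation.

The cited result concerns random systems with a large constant times $n$ equations, of which at most 60% can be satisfied. To bound the occurrences, delete the equations that meet more than a large constant number of others. By Markov's inequality this removes at most 1% of them with probability at least $0.9$. Moments of $\nu$ beyond its degree are set to zero.

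*Proof of Theorem 2.2(2).* Put
$$n=\min\Big\{k,\Big\lfloor\log_2\frac r{d+1}\Big\rfloor\Big\},\qquad t=\lfloor c_0n\rfloor,\qquad M=\lceil k/t\rceil,\qquad\alpha=\gamma/M,$$
where $\gamma>0$ is a small absolute constant. By the assumptions on $d$ and $r$, Theorem 6.2 applies and $t\ge10$.

*Construction.* Let $x(\phi,y)=(\cos\phi,\ y\sin\phi/\sqrt n)\in\mathbb S^n$, with coordinates $X_0,\dots,X_n$. Let $J(\phi)=\sin(M\phi)/(M\sin\phi)$. This is a trigonometric polynomial of degree $M-1$, with $|J|\le1$ and $\operatorname{avg}J^2=1/M$. Define
$$L_0[f]=\nu\big[f(x(\alpha,\cdot))\big],\qquad U[f]=M\operatorname{avg}_{\phi,y}\,J(\phi)^6f(x(\phi,y)).$$
Then $U$ is a positive measure with $U[1]\le1$ and $U[\sin^4\phi]\le M^{-4}$.

Let $L$ be $L_0+\gamma^5U$, normalised to have mass one. It depends only on the restriction of $f$ to the points $x(\phi,y)$. So it respects the sphere equation and has rank at most $(2k+1)2^n\le r$.

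*Positivity.* For $f\in\mathcal P_k$ write $f(x(\phi,y))=\sum_Sg_S(\phi)y^S$. Each $g_S$ is divisible by $\sin^{|S|}\phi$. Put $u_S=M\operatorname{avg}(g_S^2J^6)$, so that $\sum_Su_S=U[f^2]$.

The trigonometric polynomial $g_SJ^3$ has degree at most $4k$, so
$$\|g_SJ^3\|_\infty^2\le(8k+1)u_S/M\le9t\,u_S .$$
Since $J(\alpha)^3\ge1/2$, we get $g_S(\alpha)^2\le36t\,u_S$. For $|S|>t$, Lemma 6.1 improves this by the factor $(11\gamma)^{2t}$.

Split $f(x(\alpha,\cdot))$ into its parts of degree at most $t$ and greater than $t$. The square of the first part has nonnegative $\nu$-value. For the other terms use $|\nu[gg']|\le2^n\|g\|_2\|g'\|_2$. This gives
$$L_0[f^2]\ge-108\,t\,2^n(11\gamma)^t\,U[f^2]\ge-\gamma^5U[f^2].$$
The last step holds for small $\gamma$, because $t\ge10$ and $n\le2t/c_0$. So $L$ is a pseudo-expectation.

*Every splitting has a large error.* Put $z_i=\sqrt n\,X_i/\sin\alpha$ for $1\le i\le n$. To each equation assign the penalty
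$$P_{ijl}=(z_iz_j-\beta_{ijl}z_l)^2+\sum_{a\in\{i,j,l\}}(z_a^2-1)^2,$$
and let $P$ be the average penalty. We have $L_0[P]=0$. On the support of $U$ we have $P\le7(1+\sin^4\phi/\sin^4\alpha)$. Hence $U[P]\le120\gamma^{-4}$, and $L[P]\le120\gamma\le1/600$.

Let $L'$ be any pseudo-expectation of degree at least $4$, and let $\zeta\in\mathbb R^n$. Suppose that for some equation
$$L'\Big[P_{ijl}+\sum_{a\in\{i,j,l\}}(z_a-\zeta_a)^2\Big]\le\frac1{100}.\tag{4}$$
Cauchy–Schwarz gives $0.8\le|\zeta_a|\le1.2$ for the three indices, and
$$|L'[z_iz_j]-\zeta_i\zeta_j|\le0.23,\qquad|L'[z_l]-\zeta_l|\le0.1,\qquad|L'[z_iz_j-\beta_{ijl}z_l]|\le0.1 .$$
So $|\zeta_i\zeta_j-\beta_{ijl}\zeta_l|\le0.43<|\zeta_l|$, and the signs of $\zeta$ satisfy the equation.

Hence (4) fails for at least a third of the equations. Averaging over the equations gives
$$L'[P]+\frac Bn\,L'[|z-\zeta|^2]\ge\frac1{300}.$$
Apply this to each piece of a splitting, with $\zeta$ the $z$-coordinates of its centre, and average over the pieces. We obtain $B\Delta^2/\sin^2\alpha\ge1/600$. Since $\alpha\ge\gamma t/(2k)$, it follows that $\Delta\ge c\,\varepsilon(r,d)$. ∎

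## 7 Conclusions and Open Problems

Once the error is measured in Wasserstein distance, SOS weights need neither separation, nor a smallest weight, nor uniqueness. In the sense of splittings, they do not even need a decomposition to exist. The worst-case accuracy is $\varepsilon(r,d)$ up to constants, and no other method can improve on it. The following questions remain open.

1. Algorithm 1 uses exact ranks. Is there a version for noisy input, with the rank replaced by a measure of spectral decay?
2. Can the spectral norm in Corollary 5.5 be replaced by the maximum of $|f|$ on the sphere?
3. Our lower bounds concern complete splittings. What is the optimal rate for the single weight of Remark 5.4?
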